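\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bbm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Counting Proof of Coverage Guarantees for Pseudo-Calibrated Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) can be calibrated on unlabeled target data by using a classifier's predictions as labels. Siahkali, Verma, and Gupta bounded the resulting loss of coverage by the source ramp loss plus a Wasserstein shift term, and computed the expected set size. We give a shorter, self-contained proof of their full theorem. Sorting the calibration and test inputs together shows that leaving one input out produces only two possible thresholds. The coverage bound and the size formula are both read off this sorted list, and probability enters only in a final average. The count needs no conformal validity theorem, rank distribution, or tie-breaking, and it holds for every fixed batch of data.
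\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onformal} prediction (CP) turns the scores of a classifier into sets that contain the true label with a prescribed probability, provided that calibration and test examples are exchangeable~\cite{vovk,foundations}. Reweighting restores this guarantee under covariate shift with a known density ratio~\cite{tibshirani}. When the class-conditional feature distributions move and the target data are unlabeled, one can instead calibrate on target inputs labeled by the classifier itself~\cite{angelman}. This procedure, called pseudo-calibration, is a form of calibration with noisy labels~\cite{einbinder}.

Siahkali, Verma, and Gupta~\cite[Theorem~1]{svg} proved that its target coverage is at least $1-\alpha$, minus the source ramp loss, minus a Lipschitz constant times the label-conditional Wasserstein shift. They also found the expected set size exactly. Their proof invokes split-conformal validity, bounds the tail of the difference between true and pseudo-scores, and applies a Kantorovich--Rubinstein lemma. A second exchangeability argument gives the size.

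The closest earlier result is due to Flechsig and Pilz~\cite[Theorem~2]{flechsig}. They combine a rank argument with a union bound to obtain coverage $1-\alpha-\beta$ for a classifier with error rate $\beta$, and they suggest leave-one-out pseudo-calibration of a test batch. The shift model comes from the domain adaptation analysis in~\cite{kumar}. Comparing Lipschitz losses through the Wasserstein distance is standard~\cite{shen}, and is done class by class for the ramp loss in~\cite{chuang}.

The coverage proofs in~\cite{svg,flechsig} start from a probabilistic statement about the test pseudo-score and then correct it for wrong labels. We instead work with a fixed list of points and count the covered ones directly. Counting first and averaging afterwards is a classical device in CP~\cite{vovk,jackknife}. What we add is that a single count, with the ramp loss placed inside it, yields both the coverage bound and the size formula.

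The paper makes two contributions. First, we prove this deterministic count and deduce every assertion of~\cite[Theorem~1]{svg} from it, together with the usual one-line coupling estimate. Second, we show that the same count gives a guarantee for arbitrarily perturbed batches, as well as the relaxed and source-tuned bounds of~\cite{svg}. None of our proofs uses a cited result.

\section{Background and Problem Formulation}

\paragraph{Conformal Prediction}
Fix $n\ge1$ and $\alpha\in(0,1)$, and put
\[
k:=\lceil(n+1)(1-\alpha)\rceil\in\{1,\ldots,n+1\}.
\]
The split-conformal threshold of $n$ real scores is their $k$th smallest value, counted with multiplicity. It is $+\infty$ if $k=n+1$.

\paragraph{Distribution shift measure}
For laws $\mu,\nu$ on $\mathbb R^d$, write $\Pi(\mu,\nu)$ for their couplings and
\[
W_1(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-x'\|_2\,d\pi(x,x').
\]
Replacing the integral by the $\pi$-essential supremum defines $W_\infty\ge W_1$.

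\paragraph{Problem Considered}
We work in the setting of~\cite{svg}. The source law $P$ and the target law $Q$ are defined on $\mathbb R^d\times[K]$, where $K\ge2$. A fixed measurable map $M_f:\mathbb R^d\to\mathbb R^K$ gives the logits, and $f(x)$ is a label of largest logit, chosen by any fixed measurable rule. The margin, score, and ramp loss are
\begin{align*}
\gamma_f(x,y)&:=M_f(x)_y-\max_{j\ne y}M_f(x)_j,\\
s(x,y)&:=-\gamma_f(x,y),\\
\ell_r(x,y)&:=\min\{1,\max\{0,1-\gamma_f(x,y)\}\}.
\end{align*}
Write $L_r(f,P):=\mathbb E_P[\ell_r(X,Y)]$, and likewise for $Q$. Because $f(x)$ has a largest logit, the \emph{pseudo-score} $s(x,f(x))$ is nonpositive, and
\begin{equation}\label{eq:wrong}
y\ne f(x)\quad\Longrightarrow\quad s(x,y)\ge0\ \text{ and }\ \ell_r(x,y)=1.
\end{equation}
Given $n$ unlabeled calibration inputs, let $q$ be the split-conformal threshold of their pseudo-scores. The pseudo-calibrated set, denoted $C^{1-\alpha}_{\tilde Q}(x)$ in~\cite{svg}, is
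\[
C(x):=\{y\in[K]:s(x,y)\le q\}.
\]

\begin{assumption}\label{as:lip}
Each function $\gamma_f(\cdot,y)$, $y\in[K]$, is $L_\gamma$-Lipschitz for $\|\cdot\|_2$.
\end{assumption}

\begin{assumption}\label{as:shift}
(i) $P_Y=Q_Y$, and (ii) there is $\rho>0$ with $W_\infty(P_{X|y},Q_{X|y})<\rho$ for every $y$.
\end{assumption}

Labels of probability zero are ignored. Part~(ii) will serve only to ensure that the average shift
\[
\rho_{\mathrm{mix}}:=\sum_y P_Y(y)\,W_1(P_{X|y},Q_{X|y})
\]
is finite.

\section{Analytical Results}

We state the count and the theorem, and then two extensions. The appendix contains the proofs, and its first two subsections form the entire proof of the theorem.

\subsection{Coverage and Set Size under Distribution Shift}

\begin{lemma}\label{lem:count}
Let $(x_1,y_1),\ldots,(x_{n+1},y_{n+1})$ be any labeled points. Let $C_i$ be the pseudo-calibrated set at $x_i$, calibrated on the other $n$ inputs. Then
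\begin{equation}\label{eq:count}
\sum_{i=1}^{n+1}\big(\mathbbm 1\{y_i\in C_i\}+\ell_r(x_i,y_i)\big)\ge k.
\end{equation}
If $k\le n$ and the pseudo-scores are distinct and nonzero, then also
\begin{equation}\label{eq:size}
\sum_{i=1}^{n+1}|C_i|=k.
\end{equation}
\end{lemma}

Averaging this lemma leads to the main result of~\cite{svg}.

\begin{theorem}[{\cite[Theorem~1]{svg}}]\label{thm:main}
Draw calibration inputs $X_1,\ldots,X_n$ from $Q_X$ and a test example $(X_{n+1},Y_{n+1})$ from $Q$, all independently.
\begin{enumerate}[$(i)$]
\item For every $Q$,
\begin{equation}\label{eq:target}
\mathbb P_Q\big(Y_{n+1}\in C(X_{n+1})\big)\ge1-\alpha-L_r(f,Q).
\end{equation}
\item If $k\le n$ and the pseudo-scores have a continuous distribution, then $\mathbb E|C(X_{n+1})|=k/(n+1)$, whatever the shift.
\item Under Assumptions~\ref{as:lip} and~\ref{as:shift},
\begin{equation}\label{eq:shift}
L_r(f,Q)\le L_r(f,P)+L_\gamma\rho_{\mathrm{mix}},
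\end{equation}
and the coverage in~\eqref{eq:target} is at least
\[
\max\{0,\ 1-\alpha-L_r(f,P)-L_\gamma\rho_{\mathrm{mix}}\}.
\]
\end{enumerate}
\end{theorem}

To our knowledge, the shortest earlier routes to~\eqref{eq:target} are the union bound of~\cite{flechsig} and a coverage identity in the supplementary material of~\cite{svg}. Each is followed by bounding the error rate by the ramp loss. Both take as known that the rank of the test pseudo-score is uniform. To make it uniform, the first breaks ties at random, while the second treats only continuous pseudo-scores with $k\le n$. Lemma~\ref{lem:count} replaces the rank statement, the treatment of ties, the union bound, and the separate size calculation by one inspection of a sorted list. The elementary observation~\eqref{eq:wrong} and the coupling estimate for~\eqref{eq:shift} are shared with~\cite{svg}, and we claim no novelty for them.

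What remains is one sort, one average, and one coupling. Any proof must do this work in some form, because the theorem contains two classical facts. Take $K=2$ and $Y\equiv1$. With $d=1$, $M_f(x)=(x,0)$, and $X=1+e^{-Z}$, the loss vanishes and the score increases strictly with $Z$. Then~\eqref{eq:target} is split-conformal validity for arbitrary i.i.d.\ real scores $Z_i$. With $M_f=(1-g,0)$ for a Lipschitz $g:\mathbb R^d\to[0,1]$, the loss is $g$. Then~\eqref{eq:shift} is the Kantorovich--Rubinstein inequality for $g$, between laws at finite $W_\infty$ distance.

The count also applies when nothing is random. Suppose that each $x_i$ is a perturbed copy of a clean input $x_i^0$ with the same label. Under Assumption~\ref{as:lip}, the loss $\ell_r(\cdot,y)$ is $L_\gamma$-Lipschitz. By~\eqref{eq:count}, the fraction of indices with $y_i\in C_i$ is therefore at least
\[
1-\alpha-\frac1{n+1}\sum_{i=1}^{n+1}\big(\ell_r(x_i^0,y_i)+L_\gamma\|x_i-x_i^0\|_2\big).
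\]
This bounds the realized coverage of the leave-one-out scheme suggested in~\cite{flechsig}, even when an adversary chooses the perturbations after seeing the whole batch.

\subsection{Relaxed and Source-Tuned Pseudo-Calibration}

Two ways of enlarging $C$ are studied in~\cite{svg}. The relaxed set $C_\tau$ uses the threshold $q+\tau$ for a fixed $\tau\ge0$. Its bound involves the hinge loss $\ell_h:=\max\{0,1+s\}$, whose target mean is $L_h(f,Q)$.

The source-tuned set $C^u$ depends on an uncertainty function $H$ and a level $u$. For $i\le n+1$, put $\tilde Y_i=f(X_i)$ if $H(X_i)\le u$, and otherwise draw $\tilde Y_i$ independently and uniformly from $[K]$. The set $C^u$ uses the split-conformal threshold of $\{s(X_i,\tilde Y_i)\}_{i=1}^n$. In this notation, the rescued mass of~\cite{svg} is
\[
R_u:=\Pr\big\{f(X_{n+1})\in C^u(X_{n+1}),\ \tilde Y_{n+1}\notin C^u(X_{n+1})\big\}.
\]

\begin{corollary}[{\cite[Corollary~1 and Theorem~2]{svg}}]\label{cor:ext}
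Sample as in Theorem~\ref{thm:main}, and fix $\tau\ge0$ and $u$.
\begin{enumerate}[$(i)$]
\item The target coverage of $C_\tau$ is at least
\[
1-\alpha-\min\Big\{L_r(f,Q),\frac{L_h(f,Q)}{1+\tau/2}\Big\}.
\]
\item The target coverage of $C^u$ is at least that of $C$, and at least $1-\alpha-L_r(f,Q)+R_u$.
\end{enumerate}
\end{corollary}

If a level $u^\star$ is tuned on independent source data, conditioning on it gives part~$(ii)$ with $\mathbb E[R_{u^\star}]$ in place of $R_u$.

\section{Conclusion}

We derived the coverage and set-size theorem for pseudo-calibration from a statement about a finite list. Among $n+1$ points, each of the $k$ most confident is either covered or has ramp loss one. With finite thresholds and no ties, these $k$ points receive singletons and all others receive empty sets. Averaging gives the target guarantees, and a coupling expresses them through the source loss.

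\appendix

\subsection{Proof of Lemma~\ref{lem:count}}

Number the points so that $t_i:=s(x_i,f(x_i))$ satisfy $t_1\le\cdots\le t_{n+1}$, and put $t_{n+2}:=+\infty$. Deleting $t_i$ leaves the threshold $t_{k+1}$ if $i\le k$, and $t_k$ if $i>k$.

For $i\le k$ we have $t_i\le t_{k+1}$, so $f(x_i)\in C_i$. Either $y_i=f(x_i)\in C_i$, or $\ell_r(x_i,y_i)=1$ by~\eqref{eq:wrong}. Thus the first $k$ terms of~\eqref{eq:count} are each at least one, and the rest are nonnegative.

Under the hypotheses of~\eqref{eq:size}, both thresholds are negative, so $C_i\subseteq\{f(x_i)\}$ by~\eqref{eq:wrong}. Hence $|C_i|=1$ for $i\le k$. For $i>k$, the inequality $t_i>t_k$ makes $C_i$ empty. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Parts (i) and (ii).} Give the calibration inputs unobserved labels, so that $(X_i,Y_i)_{i\le n+1}$ are i.i.d.\ from $Q$, and apply Lemma~\ref{lem:count}. Exchanging examples $i$ and $n+1$ shows that each term of~\eqref{eq:count} or~\eqref{eq:size} has the same mean as the last one, in which $C_{n+1}=C(X_{n+1})$. Taking expectations in~\eqref{eq:count} therefore gives
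\[
\mathbb P_Q\big(Y_{n+1}\in C(X_{n+1})\big)+L_r(f,Q)\ge\frac{k}{n+1}\ge1-\alpha.
\]
Continuous i.i.d.\ pseudo-scores are almost surely distinct and nonzero, so taking expectations in~\eqref{eq:size} gives~$(ii)$.

\emph{Part (iii).} Clipping to $[0,1]$ does not increase distances, so $\ell_r(\cdot,y)$ is $L_\gamma$-Lipschitz. Since $P_Y=Q_Y$, any couplings $\pi_y\in\Pi(P_{X|y},Q_{X|y})$ satisfy
\begin{align*}
&L_r(f,Q)-L_r(f,P)\\
&\quad=\sum_yP_Y(y)\int\big(\ell_r(x',y)-\ell_r(x,y)\big)\,d\pi_y(x,x')\\
&\quad\le L_\gamma\sum_yP_Y(y)\int\|x-x'\|_2\,d\pi_y(x,x').
\end{align*}
The infimum over each $\pi_y$ gives~\eqref{eq:shift}. The last assertion follows from~\eqref{eq:target}, \eqref{eq:shift}, and nonnegativity of probabilities. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:ext}}

\emph{Part (i).} The ramp bound holds because $C_\tau\supseteq C$. For the hinge bound, sort as in the proof of Lemma~\ref{lem:count}, and suppose that the relaxed set misses $y_i$ for some $i\le k$. Then $s(x_i,y_i)>t_i+\tau$. In particular $y_i\ne f(x_i)$, so
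\[
s(x_i,y_i)=M_f(x_i)_{f(x_i)}-M_f(x_i)_{y_i}\ge-t_i.
\]
Adding the two inequalities gives $s(x_i,y_i)>\tau/2$, hence $\ell_h(x_i,y_i)>1+\tau/2$. Thus~\eqref{eq:count} holds for the relaxed sets with $\ell_h/(1+\tau/2)$ in place of $\ell_r$. Take expectations as before.

\emph{Part (ii).} The label $f(x)$ minimizes $s(x,\cdot)$, so randomizing labels cannot lower the threshold, and $C^u\supseteq C$. Now sort the $n+1$ examples by $s(X_i,\tilde Y_i)$, and let $C_i^u$ be their leave-one-out sets. The first $k$ sets contain $\tilde Y_i$, and hence $f(X_i)$. Any index with $f(X_i)\in C_i^u$ and $\tilde Y_i\notin C_i^u$ lies outside these $k$. By~\eqref{eq:wrong}, every index with $f(X_i)\in C_i^u$ is covered or has ramp loss one. Therefore
\begin{multline*}
\sum_{i=1}^{n+1}\big(\mathbbm 1\{Y_i\in C_i^u\}+\ell_r(X_i,Y_i)\big)\\
\ge k+\sum_{i=1}^{n+1}\mathbbm 1\{f(X_i)\in C_i^u,\ \tilde Y_i\notin C_i^u\}.
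\end{multline*}
Neither sum depends on the numbering. In the original numbering the triples $(X_i,Y_i,\tilde Y_i)$ are i.i.d., so each indicator on the right has mean $R_u$. Take expectations and divide by $n+1$. \hfill\IEEEQED

\end{document}
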